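\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{When Do Prices Reveal the Mean Field?\\ A Storage Threshold in Linear-Quadratic Electricity Markets\\ with Prosumer Turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price-based schemes for bringing home batteries into wholesale markets assume that a prosumer who watches prices needs no other view of the system. We test this assumption when net load is persistent and prosumers occasionally restart with no record of past prices. The model is a linear-quadratic mean-field game with daily bids, a fixed end-of-day state of charge and Gaussian autoregressive load. From a given opening day its equilibrium is unique. Without restarts, it matches central control from the second day on.

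For fleets that run a single daily cycle, we find the exact storage penetration at which this conclusion becomes fragile. Below it, restarts at rate $\rho$ cost $O(\rho)$ per day. Above it, the long-run average loss exceeds a fixed positive constant for every $\rho>0$, however small. For general fleets, one spectral condition gives the $O(\rho)$ bound and another forces a constant loss in every stationary Gaussian equilibrium. Periodically erasing every prosumer's memory reduces the average loss to $O(\sqrt\rho)$. We also treat a two-period market with capacity limits, rate-dependent efficiency and small bounded shocks. Above the corresponding threshold, a group that misses one day's prices causes a permanent loss.
\end{abstract}

\section{Introduction}

Batteries on the customer side of the meter can absorb fluctuations in net load, provided that their owners can anticipate them. A central controller would do so by measuring the load. A decentralized market asks each owner, or prosumer, to do so by watching locational marginal prices (LMPs). \citet{FL} formulate such a market as a mean-field game and propose a heuristic in which prosumers learn from prices. They argue that the LMPs already carry the relevant information about the weather and the population. Their simulations also include \emph{regeneration}: with a small probability, a prosumer loses what it has learned and starts again. We ask whether prices do carry enough information in such a market, even for ideal Bayesian learners.

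A price reflects the load plus the bid of the storage fleet. To recover the load, a prosumer must subtract that bid, which depends on forecasts made by prosumers with longer memories. An error about yesterday's load thus becomes an error about today's fleet bid, and then about today's load. With enough storage, this loop can amplify errors.

We make three contributions. The first two concern a linear-quadratic market with Gaussian load, daily bids and a fixed end-of-day state of charge. First, we settle the question for fleets that run one daily cycle (Theorem~\ref{thm:single}). As the regeneration rate tends to zero, the average loss relative to central control vanishes if and only if an explicit loop gain is at most one. Above this threshold the loss is discontinuous: it is zero without turnover and bounded away from zero with any turnover. Second, for general heterogeneous fleets we give a spectral condition for near-efficiency and a spectral condition for failure (Theorems~\ref{thm:good} and~\ref{thm:bad}). Under the latter, losses of fixed size recur under every linear price-based bidding rule. Third, we show that a permanent loss also occurs with the nonlinear batteries of \citet{FL}, in a two-period market with small shocks and a single restart (Theorem~\ref{thm:nonlinear}).

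Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:market} and~\ref{sec:prosumer} describe the market and the prosumers, and Section~\ref{sec:game} constructs the equilibrium. Section~\ref{sec:learn} states the main results, Section~\ref{sec:example} gives an example and Section~\ref{sec:concl} lists open questions. The proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Mean-field and many-player models of storage with common shocks usually let agents observe those shocks or the full state \citep{ABM,HLZ}. \citet{FL} prove that an equilibrium exists when policies depend on the hour and the state of charge. Such policies use the average daily price shape and do not forecast persistent deviations from it. \citet{MR} formulate mean-field games in which agents learn a low-dimensional price process. \citet{RDM} show that consumers who react to recent prices can destabilize a market. Our prosumers forecast optimally, and price variance stays bounded on both sides of the threshold.

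The closest work is on information in linear rational expectations models. \citet{Futia} related the information in a stationary price to the zeros of its transfer function, and \citet{Townsend} studied hierarchies of forecasts. \citet{KWW} and \citet{RW} construct stationary equilibria in which non-invertibility preserves differences in information indefinitely. Our matrix $M(1)$ is the one in the standard invertibility test \citep{ABCD,BGW}, applied to the efficient price. That a price can be non-invertible is therefore not new.

In the equilibria of \citet{KWW} and \citet{RW}, some agents keep receiving exogenous information that others lack. Here nobody does. Prosumers differ only in how long they have watched the same prices, and almost all of them have very long records when turnover is slow. We control the resulting infinite hierarchy uniformly in the turnover rate, in both directions. Theorem~\ref{thm:single} does so for an equilibrium that is unique and is not assumed to be linear or stationary. We know of no earlier result of this kind. Turnover also obstructs learning in the social learning model of \citet{DGH}, where agents hold private signals.

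Three ideas from control theory are related. Requiring a time-invariant controller to be stable can cost performance \citep{GP}, and Theorem~\ref{thm:bad} is in this spirit. Periodic controllers can escape limitations of time-invariant ones \citep{KPT}, as in Proposition~\ref{prop:reset}. The proof of Theorem~\ref{thm:nonlinear} uses the entropy balance behind data-rate theorems \citep{NE}.

\section{Wholesale Energy Market Model}\label{sec:market}

The market clears once on each day $t$. A vector in $\mathbb R^n$ has one entry for each trading period and price zone. All quantities are deviations from their average daily shapes. Let $D_t$ be the net load, $x_t$ the total storage bid and $p_t$ the vector of LMPs.

With quadratic generation costs, LMPs are affine in demand as long as the same dispatch constraints bind. We work in one such regime.

\begin{assumption}[Prices]\label{as:price}
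The price is $p_t=K(D_t+x_t)$, where $K$ is symmetric and positive definite.
\end{assumption}

\begin{assumption}[Net load]\label{as:load}
The load is the stationary solution of $D_t=\Phi D_{t-1}+\varepsilon_t$, $t\in\mathbb Z$. The spectral radius $\spr\Phi$ is less than one, and the $\varepsilon_t$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite.
\end{assumption}

Prices thus reveal total demand exactly, which is favorable to price-based control. Multiplying quantities by $K^{1/2}$ and prices by $K^{-1/2}$, we take $K=I$ unless stated otherwise. We write $m_t=\Phi D_{t-1}$ for the load forecast of an observer who knows all past loads, and $\|Z\|=(\E|Z|^2)^{1/2}$ for a random vector $Z$.

\section{A Prosumer's Decision Problem}\label{sec:prosumer}

There is a continuum of price-taking prosumers $\nu\in[0,1]$, of finitely many types. They know the model but observe only prices.

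\textit{Action.} Before $p_t$ is known, prosumer $\nu$ submits a bid $a_{\nu,t}$ in a linear subspace $\mathcal A_\nu\subset\mathbb R^n$. The subspace encodes its location and its energy balance, with the state of charge fixed at the end of each day. The total bid is $x_t=\int a_{\nu,t}\,d\nu$.

\textit{Payoff.} The daily cost is $p_t^\top a_{\nu,t}+\frac12a_{\nu,t}^\top R_\nu a_{\nu,t}$, with $R_\nu$ positive definite. The quadratic term represents losses that grow with the charging rate. A prosumer's bid affects neither its later options nor its later information, so it minimizes each day's conditional expected cost. Given a price forecast $\hat p$, it bids $-\Gamma_\nu\hat p$, where $\Gamma_\nu=U(U^\top R_\nu U)^{-1}U^\top$ and the columns of $U$ form a basis of $\mathcal A_\nu$. The positive semidefinite matrix $\Gamma=\int\Gamma_\nu\,d\nu$ describes the fleet and scales with its size.

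\textit{Information.} Between consecutive days, each prosumer regenerates with probability $\rho\in(0,1)$, independently of everything else, and loses its price record. Its \emph{age} is the number of days since it last did so. A prosumer of age $j$ on day $t$ knows
\[
\G_t^j=\sigma(p_{t-j},\dots,p_{t-1}),
\]
omitting any days before the market opened.

\textit{Population Profile.} Within each type, the share of age at least $j$ is $w_j=(1-\rho)^j$. The share of age exactly $j$ is $\rho w_j$.

\medskip
\noindent\textbf{Remark 1.} (Relation to \citealp{FL}.) Their prosumers bid hourly, carry charge overnight and face hard capacity limits. We use a quadratic model with daily bids, and we let prosumers forecast persistent load. If a day has one charging period and one discharging period, the first bid determines the second, so bidding daily or period by period makes no difference. Section~\ref{sec:nonlinear} restores the capacity limits and their efficiency curve.

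\section{The Mean-field Game with Turnover}\label{sec:game}

\subsection{Equilibrium: Definition and Existence}

Let $P_t^j=\E[\,\cdot\mid\G_t^j]$, $Q_t^j=I-P_t^j$ and $\Delta_t^j=P_t^j-P_t^{j-1}$, with $P_t^{-1}=0$. The $\Delta_t^j$ are mutually orthogonal projections. For $j\ge1$, $\Delta_t^j$ extracts what is gained from a $j$-th day of memory.

\begin{definition}
A square-integrable process $(x_t)$, with $p_t=D_t+x_t$, is a \emph{price-only equilibrium} if the following conditions hold.
\begin{itemize}
\item Optimality: a prosumer of age $j$ bids $a_{\nu,t}=-\Gamma_\nu P_t^jp_t$.
\item Consistency: $x_t=-\Gamma\sum_{j\ge0}\rho w_jP_t^jp_t$.
\end{itemize}
In a \emph{cold-start} equilibrium, the market opens on day $0$. In a \emph{stationary} equilibrium, $(D_t,x_t)_{t\in\mathbb Z}$ is a stationary centered Gaussian process and $\varepsilon_t$ is independent of $(D_s,x_s)_{s<t}$.
\end{definition}

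For $w\in[0,1]$, define
\[
\Theta(w)=w\Gamma(I+w\Gamma)^{-1},\qquad M(w)=\Theta(w)\Phi .
\]
The matrix $\Theta(w)$ gives the part of a load fluctuation that storage absorbs when a share $w$ of the fleet foresees it.

\begin{proposition}[Existence and uniqueness]\label{prop:exist}
Under Assumptions~\ref{as:price} and~\ref{as:load}, there is exactly one cold-start equilibrium, and it is jointly Gaussian with the load. A stationary equilibrium also exists. In both cases,
\begin{equation}\label{eq:x}
x_t=-\sum_{i\ge1}\Theta(w_i)\,\Delta_t^i m_t .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:exist}.

\subsection{Comparison with Central Control}

The system cost on day $t$ is $\frac12|D_t+x_t|^2+\frac12\int a_{\nu,t}^\top R_\nu a_{\nu,t}\,d\nu$. A controller who knows all past loads minimizes its expectation by choosing
\[
x_t^*=-\Theta(1)m_t,\qquad a_{\nu,t}^*=-\Gamma_\nu(m_t+x_t^*).
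\]
The \emph{loss} $\Loss_t$ is the expected system cost in excess of this minimum. For any bids independent of $\varepsilon_t$, completing the square gives
\begin{equation}\label{eq:square}
\Loss_t=\tfrac12\|x_t-x_t^*\|^2+\tfrac12\int\big\|R_\nu^{1/2}(a_{\nu,t}-a_{\nu,t}^*)\big\|^2d\nu .
\end{equation}

\begin{proposition}[Equilibrium loss]\label{prop:loss}
In a cold-start or stationary equilibrium, for $t\ge1$,
\begin{equation}\label{eq:loss}
\Loss_t=\tfrac12\sum_{i\ge1}\E\Big[(\Delta_t^im_t)^\top\big(\Theta(1)-\Theta(w_i)\big)\Delta_t^im_t\Big]
\le\tfrac12\|\Gamma\|\sum_{j\ge0}\rho w_j\|Q_t^jm_t\|^2 .
\end{equation}
\end{proposition}
The proof is also in Appendix~\ref{app:exist}. Without turnover, the cold-start formulas hold with every $w_i=1$. Then $\Loss_t=0$ for all $t\ge1$, whatever the fleet: everyone has the same record, so everyone can subtract the fleet's bid from the price.

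\section{Learning from Prices: A Penetration Threshold}\label{sec:learn}

Since $D_t=p_t-x_t$, equation~\eqref{eq:x} shows how a prosumer's error about the latest load evolves:
\begin{equation}\label{eq:error}
Q_{t+1}^{j+1}D_t=Q_{t+1}^{j+1}\sum_{i>j}M(w_i)\,\Delta_t^iD_{t-1}.
\end{equation}
Each piece of the error is multiplied by $M(w)$, where $w$ is the share of the fleet that knows that piece. The new price then removes part of the result. Constants below depend on the market data but not on $\rho$ or $t$.

\subsection{General Fleets}

\begin{theorem}[Prices suffice]\label{thm:good}
Under Assumptions~\ref{as:price} and~\ref{as:load}, suppose that $\spr M(w)<1$ for all $w\in[0,1]$. Then there is a constant $C$ such that $\Loss_t\le C\rho$ for all $t\ge1$, in the cold-start equilibrium and in every stationary equilibrium.
\end{theorem}
The proof is in Appendix~\ref{app:good}. The condition holds for every sufficiently small fleet. It holds for all fleets if $\|\Phi\|\le1$.

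Call a bidding rule \emph{linear} if each bid is an affine function of the prices that the prosumer remembers. The coefficients may depend on the prosumer, the day, its age and private randomness, but not on loads or prices. Examples are best responses to exponentially smoothed prices or to Kalman filters, using either all prices or only the local one. The equilibrium bids of Proposition~\ref{prop:exist} are linear.

\begin{theorem}[Prices do not suffice]\label{thm:bad}
Under Assumptions~\ref{as:price} and~\ref{as:load}, suppose that $\spr M(1)>1$. There are constants $g,C>0$ with the following property. For every $\rho\in(0,1)$ and all linear bidding rules, any run of more than $C/\rho$ consecutive market days contains a day with $\Loss_t\ge g$. In particular, $\limsup_t\Loss_t\ge g$ in the cold-start equilibrium, and every stationary equilibrium loses at least $g$ every day.
\end{theorem}
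The proof is in Appendix~\ref{app:bad}. It also shows that a finite price archive does not remove the loss. Giving each restarted prosumer the last $A$ days of prices lengthens the run by at most $A$ days and leaves $g$ unchanged.

\subsection{Single-cycle Fleets}

Suppose that each prosumer chooses only the depth of a common daily cycle $u$, with $|u|=1$. Then $\Gamma=kuu^\top$, where $k>0$ measures penetration. This is the case for a single price zone with one charging and one discharging period. Define the \emph{loop gain}
\[
s=\frac{k}{1+k}\,|\phi|,\qquad\phi=u^\top\Phi u .
\]
Here $k/(1+k)$ is the share of predictable fluctuations in the price spread that central control removes. The number $\phi$ is the response of tomorrow's forecast spread to a load error in the direction of the cycle. In the original units, $\phi=u^\top K\Phi u/u^\top Ku$.

\begin{theorem}[Exact threshold]\label{thm:single}
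Under Assumptions~\ref{as:price} and~\ref{as:load}, let $\Gamma=kuu^\top$. There are constants $C,g>0$ such that, for every $\rho\in(0,1)$, the unique cold-start equilibrium and every stationary equilibrium satisfy the following.
\begin{enumerate}
\item[(a)] If $s<1$, then $\Loss_t\le C\rho$ for all $t\ge1$.
\item[(b)] If $s=1$, then $\Loss_t\le C\sqrt\rho$ for all $t\ge1$.
\item[(c)] If $s>1$, then $\displaystyle\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Loss_t\ge g$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:single}. When $|\phi|>1$, the critical penetration is $k_c=1/(|\phi|-1)$.

Part (c) does not follow from Theorem~\ref{thm:bad}, which allows the costly days to be rare. It depends on prosumers using their records optimally, as the next result shows.

\begin{proposition}[Common forgetting]\label{prop:reset}
Under Assumptions~\ref{as:price} and~\ref{as:load}, suppose that, in addition to regeneration, all records are erased every $\lceil\rho^{-1/2}\rceil$ days. For any fleet, the long-run average equilibrium loss is at most $C\sqrt\rho$.
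\end{proposition}
\begin{proof}
Each erasure is a cold start, and its first day loses at most a constant. On day $t\ge1$ after it, $\Delta_t^i=0$ for $i>t$, so \eqref{eq:loss} gives $\Loss_t\le C(1-w_t)\le C\rho t$. The average over $N=\lceil\rho^{-1/2}\rceil$ days is at most $C(1/N+\rho N)$.
\end{proof}

For $s>1$ and small $\rho$, the market therefore performs better when everyone is made to forget. A prosumer gains from using an old observation, but doing so makes the price harder for younger prosumers to read. The operator can remove the loss entirely by announcing $D_{t-1}$ to all bidders on day $t$.

\subsection{Batteries with Capacity Limits and Rate-dependent Efficiency}\label{sec:nonlinear}

Now let a day have two periods, and measure bids and prices in levels. A battery starts empty, charges to a depth $a\in[0,1]$ and then discharges fully. With the efficiency curve of \citet{FL}, its bid per unit of capacity is
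\[
b(a)=\Big(\frac{a}{\alpha_0-\alpha_ca},\ -a(\alpha_0-\alpha_da)\Big)^{\!\top},\qquad 0<\alpha_c,\alpha_d<\alpha_0<1 .
\]
Its owner minimizes the conditional expectation of $p_t^\top b(a)$. The fleet has capacity $\overline C$, and the system cost is the dispatch cost $\bar p^\top y+\frac12y^\top Ky$ at $y=D_t+x_t$.

\begin{assumption}\label{as:nonlinear}
The price is $p_t=\bar p+K(D_t+x_t)$, where $K$ is symmetric and positive definite and $\bar p+Kx$ has positive entries for every feasible fleet bid $x$. The load is stationary with $D_t=\Phi D_{t-1}+\sigma\varepsilon_t$ and $\spr\Phi<1$. The $\varepsilon_t$ are i.i.d.\ and centered, with bounded density and bounded support. When $\sigma=0$, the equilibrium depth $\bar a$ lies in $(0,1)$.
\end{assumption}

Let $\pi=\bar p+\overline CKb(\bar a)$ and $u=b'(\bar a)$. The market opens on day $0$. A share $w\in(0,1)$ of the fleet sees every price. The rest misses $p_0$ and sees every later price. There is no further turnover.

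\begin{theorem}[One missed day]\label{thm:nonlinear}
Under Assumption~\ref{as:nonlinear}, suppose that
\[
\bar s=\frac{w\overline C\,u^\top K\Phi u}{\pi^\top b''(\bar a)+w\overline C\,u^\top Ku}
\]
satisfies $|\bar s|>1$. Then there is $g>0$ such that, for all sufficiently small $\sigma>0$, the equilibrium is unique and
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Loss_t\ge g\sigma^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:nonlinear}. Always choosing $\bar a$ loses $O(\sigma^2)$ per day. Hence a fixed fraction of the whole value of forecasting is lost permanently.

\section{A Numerical Example}\label{sec:example}

The following numbers are illustrative and are not fitted to data. Let off-peak and peak periods alternate, and let the load in period $\tau$ follow $d_\tau=1.4d_{\tau-1}-0.5d_{\tau-2}+\text{noise}$. Grouping periods into days gives
\[
\Phi=\begin{pmatrix}-0.5&1.4\\-0.7&1.46\end{pmatrix},\qquad\spr\Phi=0.5 .
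\]
For the cycle $u=(1,-1)^\top$ we have $\Phi u=(-1.9,-2.16)^\top$.

If supply is equally steep in both periods, then $\phi=0.13$ and prices suffice at every penetration. If it is nine times steeper at the peak, then $\phi=(-1.9+9\cdot2.16)/10=1.754$. The threshold is then crossed once the fleet is large enough to remove about $57\%$ of the predictable fluctuation in the price spread.

The same $\Phi$ and $K=\mathrm{diag}(1,9)$ give instances of Theorem~\ref{thm:nonlinear}. Fix $w$, $\overline C$ and $\bar a=1/2$. Choose $\pi$ orthogonal to $b'(\bar a)$, with a fixed first entry large enough to keep prices positive, and define $\bar p$ from it. Then $\bar s\to1.754$ as $\alpha_0\to1$ and $\alpha_c,\alpha_d\to0$.

\section{Conclusion and Future Research}\label{sec:concl}

In the linear-quadratic market studied here, prices replace load measurements exactly when all prosumers share the same record. For single-cycle fleets, this survives slow turnover precisely when the loop gain is at most one. Good performance at low penetration is therefore no guarantee of good performance at high penetration, and published quantity data can matter even when prices are observed without error.

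Several questions remain. For general fleets, we do not cover the case in which $\spr M(1)\le1$ but $\spr M(w)\ge1$ for some $w\le1$. When $\spr M(1)>1$, we prove recurring losses in the general cold-start equilibrium, but not a uniform bound on their time average. It would also be useful to find the threshold when charge is carried between days, and to treat nonlinear batteries under continuing turnover.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\rho$, $t$ or $\sigma$.

\subsection{Proofs of Propositions~\ref{prop:exist} and~\ref{prop:loss} -- Equilibrium and its loss}\label{app:exist}

\textit{Cold start.} Given earlier prices, the projections for day $t$ are fixed. We have $\sum_j\rho w_jP_t^j=\sum_iw_i\Delta_t^i$ and $P_t^j\varepsilon_t=0$. Consistency therefore says that $x_t=\sum_i\Delta_t^ix_t$ and
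\[
\Delta_t^ix_t=-w_i\Gamma(\Delta_t^im_t+\Delta_t^ix_t),\qquad i\ge0 .
\]
Since $\E m_t=0$, the only solution is \eqref{eq:x}. Induction from $x_0=0$ gives existence, uniqueness and joint Gaussianity. Formula~\eqref{eq:x} holds in a stationary equilibrium for the same reason. As $0\preceq\Theta(w)\preceq I$, it implies $\|x_t\|\le\|m_t\|$.

\textit{Stationary existence.} Let $\mathcal K$ be the set of covariance kernels of centered Gaussian families $(D_s,x_s)_{s\le-1}$ such that $D$ has its stationary law, $\|x_s\|\le\|m_s\|$, and $\varepsilon_s$ is uncorrelated with $x_r$ for $r\le s$. This set is nonempty, convex and compact in the product topology. Given a kernel, append an independent $\varepsilon_0$, define $x_0$ by \eqref{eq:x} and shift time by one day. This maps $\mathcal K$ into itself.

The map is continuous. Indeed, $\varepsilon_s$ is independent of $p_s-\varepsilon_s$ and of all earlier prices, so each finite price window has a nonsingular covariance matrix. The regression coefficients in every partial sum of \eqref{eq:x} are therefore continuous on $\mathcal K$. The terms with $i>j$ have total norm at most $\|\Theta(w_j)\|\|m_0\|$, which tends to zero uniformly.

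By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. A fixed kernel is shift invariant and extends to a stationary process on $\mathbb Z$. Equation~\eqref{eq:x} and the required independence hold on day $0$, hence on every day.

\textit{Loss.} Optimality gives $\int\E[a_{\nu,t}^\top R_\nu a_{\nu,t}]\,d\nu=-\E[(m_t+x_t)^\top x_t]$. The expected system cost is thus $\frac12\|D_t\|^2+\frac12\E[m_t^\top x_t]$. The same formula holds for $x_t^*$, so $\Loss_t=\frac12\E[m_t^\top(x_t-x_t^*)]$. For $t\ge1$, the load $D_{t-1}=p_{t-1}-x_{t-1}$ is a function of past prices, and so
\begin{equation}\label{eq:complete}
Q_t^jD_{t-1}=\sum_{i>j}\Delta_t^iD_{t-1},\qquad j\ge0 .
\end{equation}
With \eqref{eq:x}, this gives the equality in \eqref{eq:loss}. The inequality follows from $\|\Theta(1)-\Theta(w_i)\|\le\|\Gamma\|(1-w_i)$ and $1-w_i=\sum_{j<i}\rho w_j$. \hfill$\Box$

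\subsection{Proof of Theorem~\ref{thm:good} -- Learning below the threshold}\label{app:good}

We show that the oldest prosumers have small errors and then work down through a bounded number of age groups. The loss is bounded, so we may assume that $\rho$ is small.

The matrix $H(w)=\sum_{r\ge0}(M(w)^\top)^rM(w)^r$ is continuous on $[0,1]$ and satisfies $H\succeq I$ and $M^\top HM=H-I$. The norms $\|Z\|_w=(\E[Z^\top H(w)Z])^{1/2}$ are therefore uniformly equivalent, and there is $\gamma\in(0,1/3)$ with
\[
\|M(w)Z\|_w\le(1-3\gamma)\|Z\|_w\qquad\text{for all }w\in[0,1].
\]
Each $Q_t^j$ is nonexpansive in each of these norms. Put $F_j=\sup_{t\ge1}\|Q_t^jD_{t-1}\|_{w_j}\le C$.

Fix a small $\eta>0$ and let $N=\lfloor\eta/(2\rho)\rfloor$. By \eqref{eq:complete}, for $t\ge1$ the sum in \eqref{eq:error} equals
\[
M(w_j)Q_t^jD_{t-1}+\sum_{i>j}\big(M(w_i)-M(w_j)\big)\Delta_t^iD_{t-1}.
\]
The function $M$ is Lipschitz, and $w_j-w_i\le\eta$ for $j<i\le j+2N$. By orthogonality, the last sum has norm at most $C\eta F_j+CF_{j+2N}$. If $w_j\le\eta$, it has norm at most $C\eta F_j$. Replacing $\|\cdot\|_{w_j}$ by $\|\cdot\|_{w_{j+1}}$ costs a factor that tends to one uniformly as $\rho\to0$. Choosing first $\eta$ and then $\rho$ small, we obtain
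\begin{equation}\label{eq:F}
F_{j+1}\le(1-\gamma)F_j+C\,F_{j+2N}\,\mathbf 1_{\{w_j>\eta\}} .
\end{equation}
Day $1$ adds nothing to the supremum on the left. This is clear under stationarity, and in a cold start $D_0=p_0$.

Let $G_l=\sup_{j\ge lN}F_j$. There is an integer $l_0$, independent of $\rho$, with $w_{l_0N}\le\eta$. Applying \eqref{eq:F} $N$ times gives
\[
G_{l+1}\le C(1-\gamma)^N+C\,G_{l+2}\,\mathbf 1_{\{l<l_0\}},\qquad l\ge0 .
\]
Downward induction from $l_0$ yields $G_1\le C(1-\gamma)^N$. Iterating \eqref{eq:F} from $j=0$ now gives $F_j\le C(1-\gamma)^j+C(1-\gamma)^N$. By \eqref{eq:loss}, $\Loss_t\le C\rho+C(1-\gamma)^{2N}\le C\rho$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:bad} -- Failure of linear rules}\label{app:bad}

Suppose that $\Loss_s\le\delta^2/2$ for all $s\in[t_0,t]$, where $\delta\le1$ is a small constant. We construct a random variable that is uncorrelated with every price in this run but is correlated with the last bid.

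Write $M=M(1)$ and $y_s=x_s-x_s^*$. Then $p_s=D_s-MD_{s-1}+y_s$, and $\|y_s\|\le\delta$ on the run by \eqref{eq:square}. Take an eigenvalue $\lambda$ of $M$ with $|\lambda|>1$ and a unit eigenvector $v\in\mathbb C^n$. Choose $r\in(1,|\lambda|)$ that is not the modulus of an eigenvalue. Consider the Banach space of sequences $d=(d_s)_{s\le t}$ in $\mathbb C^n$ with norm $|d|_*=\sup_sr^{t-s}|d_s|$.

The operator $(\mathcal Td)_s=d_s-Md_{s-1}$ has the right inverse
\[
(\mathcal Rf)_s=\sum_{i\le s}M^{s-i}\Pi_-f_i-\sum_{s<i\le t}M^{s-i}\Pi_+f_i .
\]
Here $\Pi_-$ and $\Pi_+$ are the spectral projections for moduli below and above $r$, and negative powers are taken on the range of $\Pi_+$. Geometric series bound $\|\mathcal R\|$ independently of $t$. The sequence $d^0_s=\lambda^{s-t}v$ satisfies $\mathcal Td^0=0$ and $|d^0|_*=1$.

Define the centered random variable
\[
\zeta(d)=\sum_{i\le t}\varepsilon_i^\top\Sigma^{-1}(d_i-\Phi d_{i-1}).
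\]
A telescoping sum gives $\E[D_s\zeta(d)]=d_s$. Put $(\mathcal Yd)_s=\E[y_s\zeta(d)]$ for $s\in[t_0,t]$, and $(\mathcal Yd)_s=0$ otherwise. Only the terms of $\zeta(d)$ with $i<s$ are correlated with $y_s$, and their sum has norm at most $Cr^{s-t}|d|_*$. Hence $\|\mathcal Y\|\le C\delta$.

Fix $\delta$ so small that $\|\mathcal R\mathcal Y\|\le1/3$. Then $d=(I+\mathcal R\mathcal Y)^{-1}d^0$ satisfies $|d-d^0|_*\le1/2$ and $\mathcal Td+\mathcal Yd=0$. With $\zeta=\zeta(d)$, it follows that
\[
\E[p_s\zeta]=0\quad(t_0\le s\le t),\qquad|\E[x_t\zeta]|=|d_t|\ge\tfrac12,\qquad\|\zeta\|\le C .
\]
Prosumers of age at most $t-t_0$ use only prices in the run. By linearity, they contribute nothing to $\E[x_t\zeta]$. The others form a share $w_{t-t_0+1}$. Since $\int\|a_{\nu,t}\|^2d\nu\le C$ by \eqref{eq:square}, the Cauchy--Schwarz inequality bounds their contribution by $C\sqrt{w_{t-t_0+1}}$. Thus $e^{-\rho(t-t_0+1)}\ge c$, and the run has length at most $C/\rho$. Take $g=\delta^2/2$. \hfill$\Box$

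\subsection{Proof of Theorem~\ref{thm:single} -- The exact threshold}\label{app:single}

Write $x_t=\xi_tu$, $\theta_i=kw_i/(1+kw_i)$ and $s_i=\phi\theta_i$. Then $|s_i|$ decreases from $|s_0|=s$ to zero, and $|s_i-s_{i+1}|\le k|\phi|\rho$. For $t,j\ge1$ and $i\ge2$, put
\[
\mu_{t,i}=\|\Delta_t^i\xi_{t-1}\|^2,\qquad V_{t,j}=\|Q_t^j\xi_{t-1}\|^2=\sum_{i>j}\mu_{t,i}\le\bar V:=\|m_0\|^2 .
\]
A prosumer of age $j\ge1$ knows $p_{t-1}$, so \eqref{eq:x} gives
\begin{equation}\label{eq:scalar}
Q_t^jD_{t-1}=-u\,Q_t^j\xi_{t-1},\qquad Q_t^j\xi_t=\sum_{i>j}s_i\Delta_t^i\xi_{t-1}.
\end{equation}
In particular, $V_{t+1,j+1}\le s_j^2V_{t,j}$. In a cold start, $V_{t,j}=0$ for $j\ge t$.

\textit{Parts (a) and (b).} Part (a) is a case of Theorem~\ref{thm:good}, since $\spr M(w)=|\phi|kw/(1+kw)$. If $s=1$, then $|s_i|\le1-(1-w_i)/(1+k)\le1-c\min(\rho i,1)$. Hence
\[
\sum_{j\ge1}V_{t,j}\le\bar V\sum_{j\ge1}\prod_{1\le i<j}s_i^2\le C\rho^{-1/2},
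\]
and \eqref{eq:loss} proves (b).

For part (c) we follow each $\mu_{t,i}$ separately. By \eqref{eq:scalar}, the error in a price forecast is
\begin{equation}\label{eq:innov}
Q_t^jp_t=B\begin{pmatrix}Q_t^j\xi_t\\Q_t^j\xi_{t-1}\end{pmatrix}+\varepsilon_t,\qquad B=[\,u,\ -\Phi u\,].
\end{equation}
The two-dimensional vector here has covariance $X_j=\sum_{i>j}\mu_{t,i}z_iz_i^\top$, where $z_i=(s_i,1)^\top$. Let $J=B^\top\Sigma^{-1}B$.

\begin{lemma}\label{lem:layer}
For $t\ge1$ and $j\ge2$,
\[
\mu_{t+1,j+1}=\frac{\mu_{t,j}\,(s_j+\chi_{t,j})^2}{\det(I+X_jJ)\det(I+X_{j-1}J)},\qquad
\chi_{t,j}=\sum_{i>j}\mu_{t,i}(s_j-s_i)(J_{22}+s_iJ_{12}).
\]
\end{lemma}
\begin{proof}
Gaussian conditioning on \eqref{eq:innov} gives $V_{t+1,j+1}=(\Omega_j)_{11}$, where
\[
\Omega_j=(I+X_jJ)^{-1}X_j=X_j(I+JX_j)^{-1}.
\]
So $\mu_{t+1,j+1}$ is the $(1,1)$ entry of
\[
\Omega_{j-1}-\Omega_j=\mu_{t,j}\,(I+X_jJ)^{-1}z_jz_j^\top(I+JX_{j-1})^{-1}.
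\]
For $2\times2$ matrices the adjugate is linear, and $\adj(I+XJ)=I+\adj(J)\adj(X)$. Also $\adj(z_iz_i^\top)z_j=(s_j-s_i)(1,-s_i)^\top$, which vanishes for $i=j$. The first entry of $\adj(I+XJ)z_j$ is therefore $s_j+\chi_{t,j}$ for both $X=X_j$ and $X=X_{j-1}$.
\end{proof}

\textit{Part (c).} Let $s>1$. The plan is to find an age group on which $|s_j|>1$ and $\chi_{t,j}$ cannot cancel $s_j$. By Lemma~\ref{lem:layer}, its terms $\mu_{t,j}$ would grow without bound unless forecast errors were often large.

We have $\theta_0-\theta_j\ge c\min(\rho j,1)$, and $\|u^\top m_t\|>0$ because $\phi\ne0$. Thus \eqref{eq:loss} and \eqref{eq:scalar} give
\begin{equation}\label{eq:lower}
\Loss_t\ge c\rho,\qquad\Loss_t\ge c\min(\rho j,1)\,V_{t,j}.
\end{equation}
By the first inequality, it suffices to treat small $\rho$.

\textit{Step 1: a nearly efficient day leaves newcomers uncertain.} For any $q\in\mathbb R^n$,
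\[
\|\xi_t-q^\top p_t\|^2=\|\xi_t-q^\top(m_t+x_t)\|^2+q^\top\Sigma q\ge c\|\xi_t\|^2,
\]
because $\|m_t+x_t\|\le C$. Hence $V_{t+1,1}\ge c\|\xi_t\|^2$. By \eqref{eq:square}, $\|\xi_t\|\ge\|x_t^*\|-\sqrt{2\Loss_t}$. There are therefore constants $\delta,v>0$ such that
\begin{equation}\label{eq:seed}
\Loss_t\le\delta\quad\Longrightarrow\quad V_{t+1,1}\ge2v .
\end{equation}
Let $C_0=J_{22}+|\phi J_{12}|$, and decrease $v$ so that $2C_0|\phi|v\le1/4$.

\textit{Step 2: errors are small where the gain is close to one or below.} The vectors $u$ and $\Phi u$ are linearly independent, since otherwise $\phi$ would be an eigenvalue of $\Phi$ with $|\phi|>1$. Choose $q$ with $q^\top u=1$ and $q^\top\Phi u=0$. By \eqref{eq:innov}, a prosumer of age $j$ observes $Q_t^j\xi_t+q^\top\varepsilon_t$. With the convention $1/0=\infty$, this gives
\[
\frac1{V_{t+1,j+1}}\ge\frac1{s_j^2V_{t,j}}+\frac1{q^\top\Sigma q}.
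\]
Choose an integer $n_0$ and $\bar\lambda\in(1,s)$ with $\sum_{i=0}^{n_0-1}\bar\lambda^{-2i}>q^\top\Sigma q/v$. Iterating $n_0$ times shows that, for all $t,j\ge1$,
\begin{equation}\label{eq:critical}
|s_j|\le\bar\lambda\quad\Longrightarrow\quad V_{t,j+n_0}<v .
\end{equation}
For $t\le n_0$ in a cold start, this variance is zero.

\textit{Step 3: choosing the age group.} Fix $\tau\in(0,1)$ with
\[
k|\phi|\tau\le(\bar\lambda-1)/6,\qquad C_0k|\phi|\tau\bar V\le1/4 .
\]
Let $N=\lfloor\tau/\rho\rfloor$ and $j_l=1+lN$. Take $\rho$ so small that $N\ge n_0$ and $|s_1|>\bar\lambda$. Let $L-1$ be the first index $l$ with $|s_{j_l}|\le\bar\lambda$. Then $L\ge2$, and $L$ is bounded independently of $\rho$. By \eqref{eq:critical}, $V_{t,j_L}<v$ for all $t$. Since $|s_{j_{L-2}}|>\bar\lambda$, we also have
\[
|s_j|\ge\lambda:=(1+\bar\lambda)/2>1\qquad\text{for }j\le j_{L+1}.
\]

Fix a day $t_0\ge1$. We claim that the total loss over $[t_0,t_0+(L+1)N]$ is at least $cN$, which proves (c). This is immediate if $\Loss_t>\delta$ throughout $[t_0,t_0+N)$, so assume otherwise.

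For $0\le l\le L$, say that level $l$ is \emph{reached} if $V_{t,j_l}\ge(2-l/L)v$ for some $t\in[t_0,t_0+(l+1)N]$. Level $0$ is reached by \eqref{eq:seed}, and level $L$ is not. Let $l$ be the highest level reached, say on day $t_1$. Then
\begin{equation}\label{eq:level}
V_{t_1,j_l}-V_{t_1,j_{l+1}}\ge v/L,\qquad V_{t,j_{l+1}}\le2v\quad(t_1\le t\le t_1+N).
\end{equation}

\textit{Step 4: growth.} Take $t\in[t_1,t_1+N]$ and $j_l<j\le j_{l+2}$. Splitting the sum that defines $\chi_{t,j}$ at $i=j_{l+1}$ and using \eqref{eq:level}, we get
\[
|\chi_{t,j}|\le C_0\big(k|\phi|\tau\bar V+2|\phi|v\big)\le\tfrac12 .
\]
Also $|\chi_{t,j}|\le CV_{t,j}$. As $1-x\ge e^{-2x}$ on $[0,\frac12]$, we obtain $|s_j+\chi_{t,j}|\ge\lambda e^{-CV_{t,j}}$. Since $\det(I+XJ)\le e^{\tr(XJ)}$ for positive semidefinite $X$, Lemma~\ref{lem:layer} yields
\[
\mu_{t+1,j+1}\ge\lambda^2e^{-CV_{t,j-1}}\mu_{t,j}.
\]
Let $S_r=\sum_{j_l<j\le j_{l+1}}\mu_{t_1+r,j+r}$ and $W_r=V_{t_1+r,j_l+r}$. Then $S_{r+1}\ge\lambda^2e^{-CW_r}S_r$ for $0\le r<N$. Moreover, $S_0\ge v/L$ and $S_N\le\bar V$. Taking logarithms gives, for small $\rho$,
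\[
\sum_{r=0}^{N-1}W_r\ge C^{-1}\big(2N\log\lambda-\log(L\bar V/v)\big)\ge c_1N
\]
with a constant $c_1>0$. Since $W_r\le\bar V$, the terms with $r\ge c_1N/(4\bar V)$ sum to at least $c_1N/2$ when $N$ is large. For those $r$, the product $\rho(j_l+r)$ is bounded below, so \eqref{eq:lower} gives $\Loss_{t_1+r}\ge cW_r$. This proves the claim. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:nonlinear} -- Permanent loss with nonlinear batteries}\label{app:nonlinear}

\textit{Step 1: the equilibrium.} Let $A_t$ be the depth chosen by the group that sees all prices, and $B_t$ the depth chosen by the other group. The latter knows $\G_t=\sigma(p_1,\dots,p_{t-1})$. The former can compute all past bids and therefore knows $m_t$ for $t\ge1$. The load is uniformly $O(\sigma)$, so prices are bounded away from zero for small $\sigma$. Both entries of $b$ are strongly convex, so members of a group choose the same depth.

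Let $\Psi(m;A,B)$ be the dispatch cost at $m+w\overline Cb(A)+(1-w)\overline Cb(B)$. Its Hessian in $(A,B)$ is a positive semidefinite matrix plus
\[
\mathrm{diag}\big(w\overline C\,p^\top b''(A),\ (1-w)\overline C\,p^\top b''(B)\big),
\]
where $p$ is the corresponding price. Thus $\Psi$ is uniformly strongly convex. Given the past, the equilibrium conditions are the first-order conditions for minimizing $\E\Psi(m_t;A_t,B_t)$ over depths measurable with respect to the two groups' information. Existence and uniqueness follow by induction.

The expected system cost equals $\E\Psi$ plus a constant. The pointwise minimizer of $\Psi(m_t;\cdot,\cdot)$ is the controller's choice $(A_t^*,A_t^*)$. Hence
\begin{equation}\label{eq:nl}
\Loss_t\ge c\,\|B_t-A_t^*\|^2\ge c\,\E\Var(A_t^*\mid\G_t).
\end{equation}
The gradient of $\Psi$ at $(\bar a,\bar a)$ is $O(\sigma)$. Strong convexity, applied conditionally on $\G_t$, gives $|B_t-\bar a|\le C\sigma$. Applied pointwise, it then gives the same bound for $A_t$ and $A_t^*$. All depths are therefore interior.

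\textit{Step 2: expansion.} For $t\ge1$, the depth $A_t$ solves
\[
\big[\bar p+K\big(m_t+w\overline Cb(A_t)+(1-w)\overline Cb(B_t)\big)\big]^\top b'(A_t)=0 .
\]
By the implicit function theorem, it is a smooth function of $(m_t,B_t)$ near $(0,\bar a)$. Its derivative in $m_t$ at that point is $-u^\top K/(\pi^\top b''(\bar a)+w\overline Cu^\top Ku)$.

For $t\ge2$, the vector $D_{t-1}+w\overline Cb(A_{t-1})$ is $\G_t$-measurable. Consequently,
\[
A_t=F_t(A_{t-1}),\qquad A_t^*=F_t^*(A_{t-1}),\qquad K^{-1}(p_t-\bar p)=G_t(A_{t-1})+\sigma\varepsilon_t,
\]
where $F_t,F_t^*,G_t$ are $\G_t$-measurable smooth functions on $[\bar a-C\sigma,\bar a+C\sigma]$. Uniformly on this interval,
\[
F_t'=\bar s+O(\sigma),\qquad(F_t^*)'=\frac{w\overline Cu^\top K\Phi u}{\pi^\top b''(\bar a)+\overline Cu^\top Ku}+O(\sigma),\qquad|G_t'|\le C .
\]
Fix $\lambda\in(1,|\bar s|)$. For small $\sigma$ we have $|F_t'|\ge\lambda$ and $|(F_t^*)'|\ge c$. With $V_t=\E\Var(A_{t-1}\mid\G_t)$, inequality~\eqref{eq:nl} gives $\Loss_t\ge cV_t$.

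\textit{Step 3: entropy.} Let $h$ denote differential entropy, and put $h_t=h(A_{t-1}\mid\G_t)\le0$. We first check that $h_2$ is finite. The load $D_0$ has bounded density and support. The depth $A_1$ is a smooth function of $D_0$ whose derivative in the direction $u$ is bounded away from zero, so $A_1$ has a bounded density. Also $I(A_1;p_1)\le h(p_1)-h(\sigma K\varepsilon_1)<\infty$, where $I$ denotes mutual information. Hence $h_2>-\infty$.

For $t\ge2$, the change of variables $F_t$ gives
\[
h_{t+1}\ge h_t+\log\lambda-I_t,\qquad I_t=I(A_{t-1};p_t\mid\G_t).
\]
The lower limit of the time average of $I_t$ is therefore at least $\log\lambda$.

Let $f$ be the density of $\varepsilon_t$. Choose a density $q$ such that $\log q$ is Lipschitz and
\[
-\E\log q(\varepsilon_t)\le h(\varepsilon_t)+\tfrac12\log\lambda .
\]
For instance, take $q=(1-\eta)f*\ell_r+\eta\ell_1$, where $\ell_r$ is the density proportional to $e^{-|z|/r}$. On the support of $f$, this $q$ is bounded above and away from zero uniformly in $r$. Since $f*\ell_r\to f$ in $L^1$, it suffices to choose first $\eta$ and then $r$ small.

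Put $Z_t=\big(G_t(A_{t-1})-G_t(\E[A_{t-1}\mid\G_t])\big)/\sigma$. Gibbs' inequality gives
\[
I_t=h(\varepsilon_t+Z_t\mid\G_t)-h(\varepsilon_t)\le-\E\log q(\varepsilon_t+Z_t)-h(\varepsilon_t)\le\tfrac12\log\lambda+C\sqrt{V_t}/\sigma .
\]
The lower limit of the time average of $\sqrt{V_t}$ is thus at least $c\sigma$. Jensen's inequality and $\Loss_t\ge cV_t$ complete the proof. \hfill$\Box$

\end{document}
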